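# A Short Proof that the Parallel Replacement Problem under Economies of Scale is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the parallel replacement problem under economies of scale (PRES), a fleet of assets is renewed over a finite horizon, and a fixed charge is paid in every period with a purchase. Hartman and Luo stated that PRES, with costs that depend on age and time, is NP-hard even if demand is constant and new assets have no per-unit price, operating cost or salvage value. A short proof is given by a direct reduction from vertex cover, with one period for each vertex and one asset for each edge. All cost coefficients are 0 or 1, so the hardness is strong. If a positive constant purchase price is allowed, the salvage values can also be made strictly decreasing in age.

**Keywords:** Parallel Replacement, Economies of Scale, Computational Complexity, Vertex Cover.

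## 1 Introduction

The owner of a fleet must decide in each period which assets to keep and which to replace. If all costs are paid per unit, the assets can be scheduled one at a time. A fixed charge on each order ties the schedules together, because assets that are replaced at the same time share the charge. The resulting problem is the parallel replacement problem under economies of scale (PRES).

Jones et al. [5] introduced the problem and proved the "no-splitting rule," under which assets of equal age can be kept or replaced together. Hartman and Luo [4] develop a branch-and-cut method for PRES, and their Theorem 1 states that a restricted case is NP-hard. Their argument starts from the Steiner problem on acyclic directed graphs. It redraws PRES as a second network, sorts the Steiner nodes into three classes, adds padding nodes and prohibitively expensive arcs, and prunes arcs by shortest paths. Büyüktahtakın et al. [2] later published a proof that PRES is NP-hard. To our recollection it is a reduction from 3SAT, but its full text was not available to us for a line-by-line comparison.

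This paper is motivated by two covering reductions for related models. The first is the standard reduction from vertex cover to uncapacitated facility location, in which vertices are facilities and edges are clients (see Cornuéjols et al. [3]). The second is the reduction of Almgren et al. [1] from set covering to opportunistic component replacement, in which time periods play the role of sets. We take the covering idea from these sources. What must be observed for PRES is that, although there is only one type of asset, initial assets of different ages never use the same entry of the salvage table. The incidence matrix of a graph can therefore be copied directly into that table.

This paper makes two contributions. First, we prove Theorem 1 of [4], under its stated restriction and with 0-1 data. The proof uses no gadgets, auxiliary network, large penalties or structural rules for optimal schedules. Its only outside ingredient is the NP-hardness of vertex cover. Second, we deduce hardness for salvage values that strictly decrease with age, when the purchase price is a positive constant. For completeness, a separate section verifies the valid inequalities of [4] for constant demand, as they rest on the same elementary facts.

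## 2 PRES under Constant Demand

We use the model of [4]. Ages are $i=0,\ldots,N$ and times are $j=0,\ldots,T$. An asset must be sold when it reaches age $N$ or time $T$, and an asset sold before time $T$ is replaced at once by a new one. The decision variables are:

- $X_{ij}$ = the number of assets of age $i$ at time $j$ that are used until time $j+1$, so that $X_{0j}$ counts purchases;
- $S_{ij}$ = the number of assets of age $i$ sold at time $j$;
- $Z_j$ = 1 if the fixed charge is paid at time $j$, and 0 otherwise.

The data, with all costs already discounted, are:

- $p_j$, $k_j$ = the unit price and the fixed charge for purchases at time $j$;
- $c_{ij}$, $r_{ij}$ = the operating cost and the salvage value of an asset of age $i$ at time $j$;
- $n_i$ = the number of assets of age $i$ held at time zero, for $1\le i\le N-1$;
- $d=\sum_i n_i$ = the demand in each period.

No initial asset has age $N$, so we put $n_N=S_{N0}=0$. PRES is the integer program

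$$\min\ \sum_{j=0}^{T-1}(p_jX_{0j}+k_jZ_j)+\sum_{j=0}^{T-1}\sum_{i=0}^{N-1}c_{ij}X_{ij}-\sum_{j=0}^{T}\sum_{i=1}^{N}r_{ij}S_{ij} \tag{1}$$

subject to:

$$X_{i0}+S_{i0}=n_i \qquad 1\le i<N \tag{2}$$

$$\sum_{i=1}^N S_{ij}=X_{0j}\qquad 0\le j<T \tag{3}$$

$$X_{i-1,j-1}=X_{ij}+S_{ij}\qquad 1\le i<N,\ \ 1\le j<T \tag{4}$$

$$X_{i-1,j-1}=S_{ij}\qquad i,j\ge1,\ \text{ with } i=N \text{ or } j=T \tag{5}$$

$$X_{0j}\le dZ_j\qquad 0\le j<T \tag{6}$$

$$X_{ij},S_{ij}\in\{0,1,2,\ldots\},\qquad Z_j\in\{0,1\}. \tag{7}$$

Constraints (2), (4) and (5) follow each asset as it ages until it is sold. In particular, an initial asset of age $a$ has age $a+j$ at time $j$. Constraints (3) and (6) allow a sale at time $j<T$ only if $Z_j=1$.

## 3 Difficulty of PRES

In this section, we prove Theorem 1 of [4], whose statement writes $s_{ij}$ for the salvage value $r_{ij}$. A *vertex cover* of a graph $G$ is a set of vertices that contains an endpoint of every edge. Let $\tau$ be the least size of a vertex cover. Given $G$ and an integer $K$, it is NP-complete to decide whether $\tau\le K$ (Karp [6]).

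**Theorem 1** *PRES with $p_j=c_{ij}=r_{ij}=0$ for all $j\ge i$ is strongly NP-hard. This holds even if all $p_j$ and $c_{ij}$ are 0, all $k_j$ are 1, and all $n_i$ and $r_{ij}$ are 0 or 1.*

**Proof.** Let $G$ have vertices $0,\ldots,T-1$ and edges $e_1,\ldots,e_m$, where $m\ge 1$. Take horizon $T$, maximum age $N=m+T$, and one initial asset of each age $a=1,\ldots,m$, which we call asset $a$. Set all $p_j=c_{ij}=0$ and all $k_j=1$. Let

$$r_{a+j,\,j}=1\quad\text{if vertex } j \text{ is an endpoint of } e_a,$$

and let every other salvage value be 0. Thus asset $a$ earns 1 if it is sold at an endpoint of $e_a$, and no other sale earns anything. The instance is built in polynomial time, and $r_{ij}=0$ for $j\ge i$. It suffices to show that its optimal cost is $\tau-m$.

Given a vertex cover $C$ of size $\tau$, pay the fixed charge at the times in $C$. Replace each asset $a$ at an endpoint of $e_a$ that lies in $C$, and keep its replacement until time $T$. No asset reaches age $N$ before time $T$, so this schedule is feasible. It costs $\tau-m$.

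Conversely, take any feasible solution. Let $C=\{j:Z_j=1\}$, and let $u$ be the number of edges with no endpoint in $C$. Adding (2), (4) and (5) along the life of asset $a$ gives $\sum_{j=0}^T S_{a+j,j}=1$, so this asset earns at most 1. By (3) and (6), it earns nothing if $e_a$ has no endpoint in $C$. The cost is therefore at least $|C|-(m-u)$. Adding to $C$ one endpoint of each of the $u$ missed edges gives a vertex cover, so $|C|+u\ge\tau$. Hence the cost is at least $\tau-m$. □

**Example 1:**

Let $G$ be the triangle with $e_1=\{0,1\}$, $e_2=\{1,2\}$ and $e_3=\{0,2\}$, so that $T=3$ and $N=6$. The nonzero salvage values form its incidence matrix:

| | sold at time 0 | sold at time 1 | sold at time 2 |
|---|---|---|---|
| asset 1 | $r_{1,0}=1$ | $r_{2,1}=1$ | 0 |
| asset 2 | 0 | $r_{3,1}=1$ | $r_{4,2}=1$ |
| asset 3 | $r_{3,0}=1$ | 0 | $r_{5,2}=1$ |

For the cover $\{0,1\}$, we replace assets 1 and 3 at time 0 and asset 2 at time 1. This attains the optimal cost $2-3=-1$. □

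The proof also avoids a step in [4] that is not valid in general. That step keeps, at each non-terminal node of the Steiner network, only the outgoing arc on a shortest path to the sink $v_0$. Consider sources $s_1,s_2$, arcs $(s_1,v)$, $(s_2,w)$, $(v,x)$, $(v,y)$, $(w,y)$ of weight 0, an arc $(x,v_0)$ of weight 2, and an arc $(y,v_0)$ of weight 3. Both sources can be connected to $v_0$ through $y$ at total weight 3. The pruning step deletes $(v,y)$ and raises the optimum to 5.

In Theorem 1, an asset may gain value as it ages. This feature disappears if we allow a positive purchase price and add straight-line depreciation.

**Corollary 1** *PRES is strongly NP-hard even if all $c_{ij}$ are 0, all $k_j$ are 1, the price $p_j=p$ does not depend on $j$, and the salvage values lie in $[0,p)$ and strictly decrease with age, regardless of the time of sale.*

**Proof.** In the instance above, set $p=2N$ and add $2(N-i)$ to each $r_{ij}$. The original salvage values are 0 or 1, so the new ones have the stated properties. All data remain polynomially bounded.

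Call $2(N-i)$ the book value of an asset of age $i$. The terms added to (1) charge book value for every purchase and refund book value at every sale. Every asset is eventually sold, so these terms sum to the total depreciation less the book value of the initial fleet. In each of the $T$ periods, exactly $m$ assets are in use and each depreciates by 2. Thus the cost of every feasible solution changes by the same constant, $2mT-\sum_{a=1}^m 2(N-a)$. □

## 4 Valid Inequalities for PRES

The lower bound in Theorem 1 used two facts: each asset is sold once, and a sale before time $T$ forces the fixed charge. The same facts give the inequalities of Hartman and Luo [4, Theorems 2 and 3]. The argument below is their flow conservation argument, arranged in two cases. It is not needed for Section 3.

Fix a set $J\subseteq\{0,\ldots,T-1\}$ of purchase times, and take:

1. The set $P=\{(i,t+i): t\in J,\ 1\le i\le N,\ t+i\le T\}$ of pairs at which assets bought at these times can be sold.
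2. Any set $I$ of pairs $(i,j)$ with $j\in J$ and $j<i\le N$.
3. Any set $O\subseteq P$ of pairs $(i,j)$ with $j<T$, so that $Z_j$ is defined.

**Theorem 2** *Every solution of (2)–(7) satisfies*

$$S_{ij}\le n_{i-j}Z_j\qquad j<i\le N,\ \ 0\le j<T, \tag{8}$$

*and*

$$\sum_{(i,j)\in I}S_{ij}-\sum_{(i,j)\in P\setminus O}S_{ij}\le\Bigg(\sum_{(i,j)\in I}n_{i-j}\Bigg)\Bigg(\sum_{(i,j)\in O}Z_j\Bigg). \tag{9}$$

**Proof.** Constraints (2), (4) and (5) give $S_{ij}\le n_{i-j}$ for $i>j$. Constraints (3) and (6) give $S_{ij}=0$ whenever $Z_j=0$. Together these prove (8).

If $Z_j=1$ for some $(i,j)\in O$, then (9) follows by summing $S_{ij}\le n_{i-j}$ over $I$. Otherwise $S_{ij}=0$ throughout $O$. Constraint (3), followed by (4) and (5), then gives

$$\sum_{(i,j)\in I}S_{ij}\le\sum_{t\in J}X_{0t}=\sum_{(i,j)\in P}S_{ij}=\sum_{(i,j)\in P\setminus O}S_{ij},$$

which is (9). □

## 5 Conclusions and Directions for Future Research

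We have shown that choosing the purchase periods in PRES contains the problem of choosing a minimum vertex cover. This proves strong NP-hardness under the restriction of Hartman and Luo, with constant demand, unit fixed charges and 0-1 salvage values.

The reduction uses salvage values that depend jointly on age and time, and a maximum age that grows with the input. It says nothing about stationary costs, which depend on time only through a discount factor. That case would require a different argument.
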